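# Ranking More Features Than Samples: Singularity of the Distance Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Feature ranking by sparse distance correlation (SpaDC) relies on the positive definiteness of the matrix of sample distance covariances between $p$ scalar features. This article asks how many features $n$ samples can support. For continuously distributed data, the matrix is almost surely nonsingular if $p<n$, and it is always singular if $p>N=n(n-1)/2$. We study the range in between as $n\to\infty$. For independent continuous features, we find an asymptotic formula for the singularity probability when $N-p\ge(2/e+\varepsilon)n$, and show that the constant $2/e$ is sharp. At $p=N$, the probability is asymptotic to $n^43^{-N}/8$. For Gaussian features whose correlation matrix has all eigenvalues at least a fixed $\lambda>0$, we find a transition at $\lambda=1/2$. Above it, all $N$ features are supported with probability tending to one. Below it, the worst-case limit is $N-n^{(2-4\lambda)/(1-\lambda)+o(1)}$.

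**KEYWORDS** Distance correlation; Feature ranking; Littlewood–Offord problem; Random matrix singularity

## 1. Introduction

A production line can record far more process features than it has inspected products. To rank process features, Wang et al. (2022) proposed the SpaDC method, which maximizes a weighted distance correlation with the quality variable. The method sees the dependence among features through one object, the matrix $\mathbf F_n$ of their pairwise sample distance covariances. Their Proposition 1 asserts, with no stated restriction on the number of features $p$, that $\mathbf F_n$ is positive definite with probability one. Their uniqueness result and their bisection search both rest on this property.

Some restriction is needed, because $\mathbf F_n$ is a Gram matrix of vectors with only $N=\binom n2$ coordinates. The ordinary sample covariance matrix fails much earlier, at $p=n$. We therefore ask: *how many features can $n$ samples support before $\mathbf F_n$ becomes singular, and what makes it singular?*

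The answer has three parts. First, for continuous data, singularity is almost surely decided by the orders in which the features arrange the samples. The almost sure assertion is true for $p<n$ and fails from $p=n$ on. Second, for independent features and large $n$, failure remains extremely rare up to $p=N$, and its most likely cause changes near $p=N-2n/e$. Third, for Gaussian features, dependence asymptotically costs nothing if the correlation eigenvalues exceed a fixed number above $1/2$. For a fixed lower bound below $1/2$, we find the exact exponent of the worst-case loss.

Section 2 discusses earlier work, and Section 3 reduces the question to orderings. Section 4 states and interprets the main results. Section 5 concludes. Complete proofs follow in the supplementary materials.

## 2. Literature Review

Distance covariance is due to Székely, Rizzo, and Bakirov (2007). A kernel analogue of $\mathbf F_n$ underlies the HSIC Lasso of Yamada et al. (2014). For the ordinary Lasso, Tibshirani (2013) derived almost sure uniqueness from general position. Such arguments do not transfer to SpaDC, because distances are piecewise linear in the data. The decomposition of a line metric into cuts is classical (Deza and Laurent 1997), and Ball (1990) showed that an $\ell_1$ metric on $n$ points can require order $n^2$ coordinates. These results are deterministic.

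Our question belongs to the singularity theory of discrete random matrices, begun by Komlós (1967). For sign matrices, Tikhomirov (2020) found the exponential rate, and Hu, Song, and Wu (2026) obtained the asymptotic formula. Abbe, Shpilka, and Wigderson (2015) and Baldi and Vershynin (2019) treated random Boolean tensor powers up to nearly the full dimension.

The closest work is Luh (2026), who proved that random Boolean tensor powers of fixed order are independent up to the exact dimension, with probability tending to one. In order two, this concerns $N$ uniformly random cuts. An initial segment of binomial length in a random ordering is such a cut. Hence Luh's theorem and Proposition 1 below already imply that, for independent features and $p\le N$, the singularity probability tends to zero. That route cannot give a bound below $2^{-n}$, since two cuts may coincide, whereas the true probability is at most $e^{-cn^2}$. It also does not cover dependent features.

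Anti-concentration is known for quadratic polynomials at one random point of the cube (Kwan and Sauermann 2023) and for linear permutation statistics (Berger et al. 2026). We need a different estimate, for a quadratic that vanishes along an entire random chain. Our proofs borrow Rado's (1942) transversal theorem, Komlós's exposure of one vector at a time, and Odlyzko's (1988) device of conditioning on all but a basis of coordinates.

## 3. The Distance Covariance Matrix and Sample Orderings

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_p]\in\mathbb R^{n\times p}$ have independent, identically distributed rows, with $n\ge4$. We call the data *continuous* if the law of $\mathbf X$ is absolutely continuous with respect to a product of $np$ atomless laws. This covers any joint density, and independent features with continuous distribution functions.

### 3.1. Distance Covariance

For a feature $\mathbf x$, let $\mathbf D(\mathbf x)=(|x_u-x_v|)_{u<v}\in\mathbb R^N$. Let $\mathbf A(\mathbf x)$ be its doubly centered distance matrix. The matrix in the SpaDC program is
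$$[\mathbf F_n]_{ij}=V_n^2(\mathbf x_i,\mathbf x_j)=n^{-2}\operatorname{tr}\{\mathbf A(\mathbf x_i)\mathbf A(\mathbf x_j)\}.$$
A symmetric matrix annihilated by double centering has entries $g_u+g_v$, so it vanishes if its diagonal does. Therefore
$$\operatorname{rank}\mathbf F_n=\dim\operatorname{span}\{\mathbf D(\mathbf x_1),\dots,\mathbf D(\mathbf x_p)\}.\tag{1}$$
Rescaling the features, as SpaDC does, leaves the rank unchanged.

### 3.2. Orderings and Relations

Let $\mathbf e_{uv}\in\mathbb R^N$ be the unit vector of the unordered pair $uv$. For a set $S$ of samples, the *cut vector* $\boldsymbol\delta(S)$ indicates the pairs with exactly one member in $S$. Suppose that $\mathbf x$ has the ordering $\pi=(v_1,\dots,v_n)$, meaning $x_{v_1}<\dots<x_{v_n}$. With $S_i=\{v_1,\dots,v_i\}$,
$$\mathbf D(\mathbf x)=\sum_{i=1}^{n-1}(x_{v_{i+1}}-x_{v_i})\,\boldsymbol\delta(S_i).\tag{2}$$
Let $U_\pi$ be the span of these cuts. Its dimension is $n-1$, since only $S_i$ separates $v_i$ from $v_{i+1}$. Reversing $\pi$ does not change $U_\pi$.

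A *relation* is a vector $\mathbf w\in\mathbb R^N$, and $\pi$ *satisfies* it if $\mathbf w\perp U_\pi$. Taking differences of consecutive cuts shows that this is equivalent to
$$B_v(\mathbf w,\mathbf x):=\sum_{u\ne v}w_{uv}\operatorname{sgn}(x_v-x_u)=0\quad\text{for all }v.\tag{3}$$

We call a relation *elementary* if, for distinct samples $a,b,u,v$, it is a nonzero multiple of
$$\mathbf e_{av}+\mathbf e_{bv}-\mathbf e_{ab}\qquad\text{or}\qquad\mathbf e_{au}-\mathbf e_{av}-\mathbf e_{bu}+\mathbf e_{bv}.$$
The first is satisfied exactly when $v$ lies between $a$ and $b$. The second is satisfied exactly when $\{a,b\}$ lies entirely below or above $\{u,v\}$. The elementary relations lie on $3\binom n3+3\binom n4=3\binom{n+1}4$ distinct lines.

More generally, for disjoint sets $A_+,A_-$ of samples, let $L(A_+,A_-)$ consist of the relations supported on $A_+\times A_-$ with zero row and column sums. Its dimension is $(|A_+|-1)(|A_-|-1)$. By (3), it is satisfied whenever one set lies entirely below the other.

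### 3.3. A Criterion for Singularity

Let $\pi_j$ be the ordering of feature $j$. For a set $T$ of features, put $U_T=\sum_{j\in T}U_{\pi_j}$, and call $T$ *deficient* if $\dim U_T<|T|$.

**Proposition 1.** For continuous data, almost surely, $\mathbf F_n$ is singular if and only if some set of features is deficient. In particular:

i. If $p<n$, then $\mathbf F_n$ is almost surely positive definite.

ii. If $p\ge n$ and the data have an everywhere positive density, then $\mathbf F_n$ is singular with positive probability.

iii. If $p>N$, then $\mathbf F_n$ is singular.

Supplementary material A contains the proof.

## 4. Theoretical Properties and Discussions

We first bound the probability that one random ordering satisfies given relations. We then treat independent and dependent features, and illustrate the causes of singularity.

### 4.1. Theoretical Properties

For a relation or a subspace of relations $L$, let $\rho(L)$ be the probability that a uniformly random ordering satisfies it. Let $\rho_s$ be the supremum of $\rho(L)$ over all $n$ and all subspaces with $\dim L\ge s$.

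**Proposition 2.**

i. Elementary relations have $\rho(\mathbf w)=1/3$. There is an absolute constant $\rho_*<1/3$ such that every other nonzero relation has $\rho(\mathbf w)\le\rho_*$. In particular, $\rho_1=1/3$.

ii. As $s\to\infty$, $s^2\rho_s\to4$.

Supplementary material C contains the proof.

For independent continuous features, the orderings are independent and uniform. By Proposition 1, the singularity probability is then a number $P_{n,p}$ that does not depend on the marginal laws. Define
$$Q_{n,p}=\binom pn\left(\frac2{n!}\right)^{n-1}.$$

**Proposition 3.** Let the features be independent and continuous. As $n\to\infty$, uniformly over $n\le p\le N$, and with $r=N-p$,
$$P_{n,p}^{1/N}=(1+o(1))\max\{\rho_{r+1},\,e^2/n^2\}.\tag{4}$$
Moreover, the following hold for each fixed $\varepsilon>0$.

i. If $r\ge(2/e+\varepsilon)n$, then $P_{n,p}=(1+o(1))Q_{n,p}$.

ii. If $r\le(2/e-\varepsilon)n$, then $P_{n,p}/Q_{n,p}\to\infty$. If also $r\to\infty$, then $P_{n,p}=\{(4+o(1))/r^2\}^N$.

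iii. For an absolute constant $c>0$,
$$P_{n,N}=3\binom{n+1}4\,3^{-N}\{1+O(e^{-cn^2})\}.$$

Supplementary material D contains the proof.

Features that share a root cause are dependent, and their orderings resemble one another. The next result measures the effect. For $0<\lambda<1$, put
$$\gamma_\lambda=\frac{2-4\lambda}{1-\lambda}.$$

**Proposition 4.** Fix $\lambda\in(0,1)$ and a real number $\gamma$. Let the rows of $\mathbf X$ be Gaussian with correlation matrix $\boldsymbol\Sigma$, and let $n\to\infty$.

i. If $\gamma>\gamma_\lambda$, then $\mathrm P(\mathbf F_n\text{ is singular})\to0$, uniformly over $p\le N+1-n^\gamma$ and $\boldsymbol\Sigma\succeq\lambda\mathbf I$. For $\lambda>1/2$, one may take $\gamma<0$, which covers every $p\le N$.

ii. If $0<\gamma<\gamma_\lambda$ and $\boldsymbol\Sigma=\lambda\mathbf I+(1-\lambda)\mathbf 1\mathbf 1^\top$, then $\mathrm P(\mathbf F_n\text{ is singular})\to1$, uniformly over $p\ge N-n^\gamma$.

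Supplementary material E contains the proof. By Proposition 1, both statements survive strictly monotone transformations of the individual features.

### 4.2. An Illustration of the Causes of Singularity

The following informal calculations explain the constants $2/e$ and $1/2$.

One cause of singularity involves few features. If $n$ features share an ordering up to reversal, their distance vectors lie in a space of dimension $n-1$. The expected number of such groups is $Q_{n,p}$, which is roughly $(e^2/n^2)^N$.

A second cause involves all features. Suppose that every feature puts two particular samples together at one end of a particular group of $r+4$ samples. This creates $r+1$ relations, so the rank is less than $p$. The probability is roughly $(4/r^2)^N$. The two causes balance at $r=2n/e$.

A common root cause makes the second event typical. When all correlations equal $1-\lambda$, consider the two highest and the two lowest samples of the common factor. A feature fails to separate these pairs with probability about $n^{-2(1-\lambda)/\lambda}$. For $\lambda<1/2$, this is so small that all $N$ features usually separate them.

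### 4.3. Discussion

*Consequences for SpaDC.* The case studies of Wang et al. (2022) have $(n,p)=(50,24)$ and $(1000,842)$, both in the range of Proposition 1(i). For $p\ge n$, uniqueness of the weights can itself fail. Suppose that the response $\mathbf y$ and $n$ features share an ordering $\pi$, and that $\mathbf D(\mathbf y)$ is interior, within $U_\pi$, to the cone of their distance vectors. This describes a nonempty open set of datasets. A whole segment of weights $\boldsymbol\beta\ge0$ with $\boldsymbol\beta^\top\mathbf F_n\boldsymbol\beta=1$ then attains distance correlation one. These weights meet the budget $\|\boldsymbol\beta\|_1\le\sqrt p$, because the normalized $\mathbf F_n$ has nonnegative entries and unit diagonal.

*Limitations.* Propositions 3 and 4 are asymptotic, and they concern rank rather than conditioning. We have not evaluated $\rho_s$ for fixed $s\ge2$. Proposition 4 does not decide the boundary case $\lambda=1/2$, $p=N$.

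## 5. Conclusions

For continuous data, positive definiteness of $\mathbf F_n$ is guaranteed only when $p<n$. With probability tending to one, however, it persists up to exactly $\binom n2$ independent features. The same holds for Gaussian features with correlation eigenvalues at least a fixed $\lambda>1/2$, and the constant $1/2$ cannot be lowered. A natural next step is to bound the smallest eigenvalue of $\mathbf F_n$ in this range, since it controls the stability of the SpaDC weights.

## Supplementary Materials

Below, $c$ denotes positive constants, and $n$ is large wherever an asymptotic statement is being proved.

### A. Proof of Proposition 1

There are almost surely no ties. By (1) and (2), a deficient set forces singularity.

Conversely, fix orderings with no deficient set. Rado's (1942) theorem states that subspaces $U_1,\dots,U_p$ have linearly independent representatives if and only if $\dim\sum_{j\in T}U_j\ge|T|$ for all $T$. The right side of (2) is a linear map onto $U_\pi$. Hence, on the region with the given orderings, $\det\mathbf F_n$ agrees with a nonzero polynomial in the data. By Fubini's theorem and induction, its zero set is null for any product of atomless laws.

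A deficient set has at least $n$ members, which gives (i). The event that $n$ features share an ordering is open and nonempty, which gives (ii). Statement (iii) follows from (1). ∎

### B. Two Lemmas on a Single Feature

For a subspace $L$ and a feature $\mathbf x$ with ordering $\pi$, define the *drop*
$$\Delta(L,\mathbf x)=\dim L-\dim(L\cap U_\pi^\perp).$$
By (3), this is the rank of $\mathbf w\mapsto(B_v(\mathbf w,\mathbf x))_v$ on $L$.

To *expose* a set $T$ is to reveal its features one at a time, starting from $L=\mathbb R^N$ and replacing $L$ by $L\cap U_\pi^\perp$ at each step. The process ends at $L_T=U_T^\perp$, and the drops sum to $\dim U_T$.

**Lemma 1.** Let $w_{uv}\ne0$. If $x_u,x_v$ are independent with the same atomless law, and the other coordinates are fixed, then $\mathrm P(B_v(\mathbf w,\mathbf x)\ne0)\ge1/4$.

*Proof.* Given $x_v$, at most one sign of $x_v-x_u$ makes $B_v$ vanish. If $G$ is the common distribution function, then $\mathrm P(B_v=0)\le\mathrm E\max\{G(x_v),1-G(x_v)\}=3/4$. ∎

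A *triangular system* of length $\mu$ in $L$ consists of relations $\mathbf w^1,\dots,\mathbf w^\mu\in L$ and pairs $u_iv_i$ with two properties: $w^i_{u_iv_i}\ne0$, and $\mathbf w^i$ vanishes on every pair meeting $\{u_j,v_j\}$ for $j<i$. Its $2\mu$ samples are necessarily distinct.

We build such systems greedily. After choosing a pair, we pass to the relations that vanish on all pairs meeting it. Each step costs at most $2n$ dimensions. The relations supported on pairs meeting a set $O$ of samples have dimension at most $n|O|$. Hence there is a system avoiding $O$ with
$$\mu\ge\lfloor(\dim L-n|O|)/(2n)\rfloor.\tag{5}$$

**Lemma 2.** Let $\mathbf x$ have independent atomless coordinates, and let $\nu$ be an atomless probability law. Suppose that $L$ has a triangular system of length $\mu$ at whose samples the coordinate laws are at least $\eta\nu$. Then $\Delta(L,\mathbf x)$ stochastically dominates $\operatorname{Bin}(\mu,\eta^2/4)$.

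*Proof.* The matrix $[B_{v_j}(\mathbf w^i,\mathbf x)]$ is triangular, so $\Delta$ is at least its number of nonzero diagonal entries. Reveal the coordinates outside the system, and then the pairs in the order $\mu,\dots,1$. The $i$th diagonal entry is known once pair $i$ is revealed. That pair has law at least $\eta^2\,\nu\otimes\nu$. By Lemma 1, the entry is nonzero with conditional probability at least $\eta^2/4$. ∎

### C. Proof of Proposition 2

Generate the ordering from independent uniform variables on $[0,1]$.

**Step 1: Quadratics on a chain.** Let $f$ be a multilinear polynomial of degree at most two in $m$ variables $\xi_v\in\{0,1\}$, viewed as a function of subsets. Let $g(f)$ be the probability that $f$ vanishes on all $m+1$ initial segments of a uniform ordering. Call $f$ *special* if it is zero or equals $\tau\xi_a(1-\xi_b)$, with $a\ne b$ and $\tau\ne0$. We claim that
$$g(f)\le1/3\quad\text{unless }f\text{ is special}.\tag{6}$$

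We induct on $m$. We may assume that $f$ is not special, depends on every variable, and vanishes on the empty and full sets. Then $m\ge2$. If $m=2$, both singleton values are nonzero, so $g(f)=0$.

If $m=3$, the six remaining subsets form a hexagon whose edges are the orderings. Since $\deg f\le2$, the values on singletons and on pairs have equal sums. Thus $f$ is nonzero at two or more vertices. If it were nonzero at exactly two adjacent vertices, it would be special. So it is nonzero at two nonadjacent vertices, which excludes four of the six orderings.

If $m\ge4$, let $f_v$ be the restriction to $\xi_v=1$. Conditioning on the first element shows that $g(f)$ is the average of the $g(f_v)$. Induction applies unless some $f_v$ is special. In that case, write $f=f_v+(1-\xi_v)\ell$, with $\ell$ affine in the other variables. Every $z\ne v$ absent from $f_v$ has a nonzero coefficient in $\ell$, so $v$ must precede $z$.

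If $f_v=0$, this gives $g(f)\le1/m$. If $f_v=\tau\xi_a(1-\xi_b)$, it gives $g(f)\le1/(m-2)$, which suffices for $m\ge5$. For $m=4$, twelve orderings put $v$ before the remaining variable $z$. In five of them, namely $vabz$, $vazb$, $vzab$, $avbz$ and $avzb$, the segment preceding $b$ has value $\tau$. Hence $g(f)\le7/24$, and (6) follows.

**Step 2: Equality.** Let $\mathbf w\ne0$, and delete the isolated vertices of its support graph. Put
$$f(S)=\langle\mathbf w,\boldsymbol\delta(S)\rangle=\sum_{u<v}w_{uv}(\xi_u+\xi_v-2\xi_u\xi_v).$$
This nonzero function is invariant under complementation, so it is not special. Thus $\rho(\mathbf w)=g(f)\le1/3$. Elementary relations attain equality by Section 3.2.

Suppose that $g(f)=1/3$. Complementation rules out $f_v=0$. If $f_v=\tau\xi_a(1-\xi_b)$, complementation gives $\mathbf w=\frac\tau2(\mathbf e_{ab}+\mathbf e_{vb}-\mathbf e_{av})$, which is elementary.

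Otherwise $g(f_v)=1/3$ for every $v$. Hence $f(\{v\})=\sum_uw_{uv}=0$, and every degree is at least two. Now $g(f_v)$ is the average of $g(f_{vz})$ over $z\ne v$. For a neighbor $z$ of $v$, we have $f(\{v,z\})=-2w_{vz}\ne0$, so $g(f_{vz})=0$. Therefore some nonneighbor $z$ has $g(f_{vz})>1/3$, and $f_{vz}$ is special.

If $f_{vz}=\tau\xi_a(1-\xi_b)$, then $f$ equals $\tau$ on the complement of $\{b\}$, contradicting $f(\{b\})=0$. So $f_{vz}=0$, and every edge meets $\{v,z\}$. The graph is therefore $K_{2,m-2}$. Applying the same conclusion to a vertex on the other side gives $m=4$. A four-cycle with zero weighted degrees is elementary.

**Step 3: A uniform gap.** Suppose that a vertex $v$ has degree at least $d_0$, and condition on all coordinates except $x_v$. For each neighbor $u$, the equation $B_u=0$ allows at most one sign of $x_v-x_u$. So $\rho(\mathbf w)$ is at most the expected largest spacing of $d_0$ uniform points. Fix $d_0$ so that this is at most $1/4$.

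If all degrees are below $d_0$ and $m>3d_0^2$, four vertices have disjoint closed neighborhoods. Lemma 1 and independence give $\rho(\mathbf w)\le(3/4)^4<1/3$. If $m\le3d_0^2$, then $\rho(\mathbf w)$ is a multiple of $1/(3d_0^2)!$. Together with Step 2, this proves (i).

**Step 4: Many relations.** A space $L(A_+,A_-)$ with part sizes $2$ and $s+1$ has dimension $s$ and uses $s+3$ samples. It has
$$\rho(L)\ge\frac4{(s+2)(s+3)}.\tag{7}$$

For the upper bound, let $\dim L\ge s$. Let $k_v$ be the rank of the functionals $\{w_{uv}\}_{u\ne v}$ on $L$, and call $v$ *heavy* if $k_v\ge s^{3/4}$. Choose $k_v$ samples $u$ that give a basis of these functionals, and condition on all other coordinates. The identity $B_v=0$ on $L$ determines the $k_v$ remaining signs. Its conditional probability is thus at most $\max(x_v,1-x_v)^{k_v}$.

Suppose that three samples are heavy, and put $\eta=3s^{-3/4}\log s$. Either all three lie within $\eta$ of $\{0,1\}$ or one does not. Hence
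$$\rho(L)\le(2\eta)^3+3(1-\eta)^{s^{3/4}}=o(s^{-2}).$$

Otherwise, let $\{a,b\}$ contain all heavy samples, and greedily build a triangular system avoiding $a,b$. Each step now costs at most $2s^{3/4}$ dimensions. If the system reaches length $\lceil10\log s\rceil$, Lemma 2 gives $\rho(L)\le(3/4)^{10\log s}=o(s^{-2})$.

If it stops earlier, impose also $w_{ab}=0$. We obtain $L'\subseteq L$ of dimension $s'\ge(1-o(1))s$, supported on the pairs $az,bz$ with $z\notin\{a,b\}$. We may assume that some ordering satisfies $L'$. Then $B_z=0$ shows that $w_{bz}=\sigma_zw_{az}$ on $L'$, for fixed signs $\sigma_z$. Choose a set $Z$ of $s'$ samples whose functionals $w_{az}$ form a basis of the dual of $L'$. Let $s_+$ and $s_-$ count its two signs.

For $z\in Z$, the identity $B_z=0$ places $x_z$ between $x_a$ and $x_b$ if $\sigma_z=1$, and outside if $\sigma_z=-1$. Given the coordinates outside $Z$, the identity $B_a=0$ also determines on which side of $x_a$ each $x_z$ lies. The cases $x_a<x_b$ and $x_a>x_b$ are symmetric, so
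$$\rho(L)\le2\iint_{0<x<y<1}(y-x)^{s_+}\{x^{s_-}+(1-y)^{s_-}\}\,dx\,dy=\frac{4\,s_+!\,s_-!}{(s'+2)!}\le\frac4{s'^2}.$$
All these bounds are uniform in $n$ and $L$, which proves (ii). ∎

### D. Proof of Proposition 3

The following lemma controls small deficient sets.

**Lemma 3.** Let $W\subseteq\mathbb R^N$ be a subspace and $d\ge n-1$. The number of orderings with $\dim(W+U_\pi)=\dim W+t\le d$ is at most
$$n^{2t}(d-n+3)\left(\frac d{n-1}\right)^{n-1}.$$

*Proof.* Fix such an ordering, and put $W'=W+U_\pi$. For $0\le i<n$, define
$$C_i=\bigl\{v\notin S_i:\boldsymbol\delta(S_i\cup\{v\})\in W+\operatorname{span}(\boldsymbol\delta(S_1),\dots,\boldsymbol\delta(S_i))\bigr\},$$
and let $a_i=|C_i\cup\{v_{i+1}\}|$. We claim that
$$\sum_{i=1}^{n-1}a_i\le d,\qquad a_0\le d-n+3.\tag{8}$$

For $i\ge1$ and $v_j\in C_i$ with $j>i+1$, the space $W'$ contains
$$\boldsymbol\delta(S_i\cup\{v_j\})-\boldsymbol\delta(S_i)-\boldsymbol\delta(S_j)+\boldsymbol\delta(S_{j-1})=2\sum_{i<l<j}\mathbf e_{v_lv_j}.$$
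There are $\sum_{i\ge1}(a_i-1)$ such vectors. They are independent, because their supports are strictly nested for equal $j$ and disjoint for different $j$. They vanish on all pairs containing $v_1$, which no nonzero vector of $U_\pi$ does. Since $\dim U_\pi=n-1$, the first bound follows.

For the second, the cuts $\boldsymbol\delta(\{v\})$ with $v\ne v_1,v_n$ are independent modulo $U_\pi$. Indeed, $\mathbf e_{v_1v}+\mathbf e_{vv_n}-\mathbf e_{v_1v_n}$ is orthogonal to $U_\pi$ and to all these cuts except $\boldsymbol\delta(\{v\})$. Thus $a_0-2\le d-(n-1)$.

Exactly $t$ steps have $v_{i+1}\notin C_i$. Fix this set of steps, in at most $n^t$ ways. Generate a random ordering by choosing uniformly among unused samples at those steps, and uniformly from $C_i$ at the others, aborting if $C_i$ is empty. Each ordering being counted with that set of steps appears with probability at least $n^{-t}\prod_ia_i^{-1}$. These probabilities sum to at most one. Now (8) and the arithmetic–geometric mean inequality give the bound. ∎

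Write $Q=Q_{n,p}$. Stirling's formula gives, uniformly in $p$,
$$Q^{1/N}=(1+o(1))e^2/n^2,\qquad Q\ge e^{-n^2\log n}.\tag{9}$$

**Step 1: Small sets.** Expose a set of size $k=n+j$. The first drop is $n-1$. If the set is deficient, the other drops sum to at most $j$. Apply Lemma 3 with $d=k-1$, and sum over the drop sequences. The expected number of deficient sets of size $k$ is at most
$$R_j=\binom pk\binom{k-1+j}j\,n^{2j}\,\omega_j^{k-1},\qquad\omega_j=\frac{j+2}{n!}\left(1+\frac j{n-1}\right)^{n-1}.$$
Here $R_0=Q$. For $1\le j\le n$, use $\binom pk\le\binom pnp^j$, $\binom{k-1+j}j\le(3n)^j$ and $\omega_j\le2e^{3j/2}/n!$. This gives
$$R_j\le Q\,(3n^5e^{3n}/n!)^j,$$
and these terms sum to $o(Q)$.

For $2n<k\le n^2/10$, use $\omega_j\le k\{ek/(n-1)^2\}^{n-1}$. The other factors of $R_j$ are $e^{O(k\log n)}$, so
$$\log R_j\le-(1-o(1))\,nk\log\frac{n^2}{ek}\le-(2-o(1))\,n^2\log n.$$
The last inequality holds because $k\log\{n^2/(ek)\}$ is concave, and so is smallest at an endpoint. By (9), sets of size at most $n^2/10$ contribute at most $(1+o(1))Q$ in total.

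**Step 2: Large sets.** Put $s_0=n^{7/4}$. If $\dim L\ge s_0$, then (5), Lemma 2 and the Chernoff bound give
$$\mathrm P(\Delta(L,\mathbf x)\le\sqrt n)\le\zeta:=e^{-cn^{3/4}}.$$
Let $\mathcal L$ be a family of subspaces closed under enlargement. Let $\bar\rho\in[\zeta,1]$ bound $\rho(L)$ for all $L\in\mathcal L$ with $\dim L<s_0$. We claim that, for $|T|=k\le N$,
$$\mathrm P(L_T\in\mathcal L)\le(N+1)^{2s_0}\,\bar\rho^{\,k-2s_0}.\tag{10}$$

Expose $T$. Call a step *exceptional* if $\dim L\ge s_0$ and $\Delta>\sqrt n$, or if $\dim L<s_0$ and $\Delta\ge1$. There are at most $n^{3/2}+s_0\le2s_0$ exceptional steps. If $L_T\in\mathcal L$, every intermediate space belongs to $\mathcal L$. From any such space, a step is nonexceptional with probability at most $\bar\rho$. Summing over the possible sets of exceptional steps proves (10).

A deficient set of size $k$ has $\dim L_T\ge N-k+1\ge r+1$. For $n^2/10<k\le N-s_0$, take $\mathcal L=\{L:\dim L\ge s_0\}$ and $\bar\rho=\zeta$. There are at most $2^N$ such sets, so they contribute at most $e^{-cn^{11/4}}=o(Q)$.

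There are at most $(N+1)^{s_0}$ sets with $k>N-s_0$. For them, take $\mathcal L=\{L:\dim L\ge r+1\}$ and $\bar\rho=\max(\rho_{r+1},n^{-3})$. Altogether,
$$P_{n,p}\le(1+o(1))Q+\max(\rho_{r+1},n^{-3})^N\,e^{O(n^{7/4}\log n)}.\tag{11}$$

**Step 3: Lower bounds.** There are $n!/2$ classes of orderings up to reversal. For each class, consider the event that it receives exactly $n$ features. These probabilities sum to $Q(1-2/n!)^{p-n}$, and the pairwise intersections sum to at most $Q^2/2$. Bonferroni's inequality gives $P_{n,p}\ge(1-o(1))Q$.

Next, if all features satisfy a fixed $L$ with $\dim L\ge r+1$, the rank is less than $p$. Hence $P_{n,p}\ge\rho(L)^N$. For bounded $r$, choose a fixed $L$ that nearly attains $\rho_{r+1}$, and pad it with zeros. For $r\to\infty$ with $r\le n-4$, use (7) and Proposition 2(ii). For $r>n-4$, Proposition 2(ii) gives $\rho_{r+1}<e^2/n^2$.

These bounds, with (9) and (11), prove (4). In case (i), $\rho_{r+1}\le(1-c)e^2/n^2$, so the second term in (11) is $o(Q)$. In case (ii), (7) gives $\rho_{r+1}\ge(1+c)e^2/n^2$. Both claims of (ii) then follow from (4) and Proposition 2(ii).

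**Step 4: The case $p=N$.** For each elementary line, all features satisfy it with probability $3^{-N}$, and this forces singularity. The span of two such lines contains a nonzero nonelementary relation. So both events occur with probability at most $\rho_*^N$, and Bonferroni's inequality gives the lower bound in (iii).

For the upper bound, sets with $k\le N-s_0$ contribute $O(Q)$, which is negligible. For a larger deficient set, there are two possibilities. If $L_T$ is an elementary line, then $k=N$, and one of the events just counted occurs. Otherwise, $L_T$ contains a nonzero nonelementary relation. Apply (10) to the family of such subspaces, with $\bar\rho=\max(\rho_*,1/4)$. These sets contribute at most $\bar\rho^Ne^{o(N)}$, which proves (iii). ∎

### E. Proof of Proposition 4

Put $\theta=1/\lambda-1$, so that $\gamma_\lambda=2-2/\theta$. After centering and scaling, we may write $\mathbf X=\mathbf M+\mathbf G$. Here $\mathbf G$ has independent standard normal entries, and $\mathbf M$ is independent of it, with independent $\mathcal N(0,\boldsymbol\Sigma/\lambda-\mathbf I)$ rows. Each column of $\mathbf M$ has independent $\mathcal N(0,\theta)$ entries. Given $\mathbf M$, all entries of $\mathbf X$ are independent.

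Steps 1–4 prove (i), and Step 5 proves (ii).

**Step 1: Conditioning.** Put $\varepsilon=10^{-4}$. Choose $K$ with $\mathrm P(|M_{vj}|>K)\le\varepsilon/20$. With probability at least $1-Ne^{-cn}$, every column of $\mathbf M$ has at most $\varepsilon n/10$ entries outside $[-K,K]$.

Choose $\kappa\in(0,1)$ with $2-2\kappa/\theta<\gamma$. Call a pair $uv$ *remote* for feature $j$ if
$$|M_{uj}-M_{vj}|>2\sqrt{2\kappa\log n}.$$
The expected number of remote pairs is at most $n^{2-2\kappa/\theta}=o(n^\gamma)$. Call feature $j$ *regular* if it has at most $n^\gamma/2$ remote pairs and $\max_v|M_{vj}|\le\log n$. Each feature is regular with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$, at most $N/10$ features are irregular.

From now on, condition on an $\mathbf M$ with both properties.

**Step 2: Two estimates for the drop.** For any feature, the coordinate laws with $|M_{vj}|\le K$ are at least a fixed multiple of the uniform law on $[0,1]$. If $\dim L\ge\varepsilon N$, then (5) gives a triangular system of length at least $\varepsilon n/10$ on those samples. By Lemma 2,
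$$\mathrm P(\Delta\le7)\le e^{-cn}\quad\text{if }\dim L\ge\varepsilon N.\tag{12}$$

Put $\alpha=(1-\kappa)/2$. For a regular feature, we claim that
$$\mathrm P(\Delta\ge1)\ge q_\ell:=\tfrac1{16}\min(1,\ell n^{\alpha-2})\quad\text{if }\dim L=\ell\ge n^\gamma.\tag{13}$$

At least $\ell$ pairs occur in the supports of relations in $L$, and at least $\ell/2$ of them are not remote. Round their midpoints $(M_{uj}+M_{vj})/2$ to the nearest integer. Some integer $t$ receives $y\ge\ell/(6\log n)$ pairs.

Let $\nu$ be uniform on $[t-\frac12,t+\frac12]$, and let $\phi$ be the standard normal density. At every endpoint of these $y$ pairs, the coordinate law is at least $\eta\nu$, where
$$\eta=\phi\bigl(\sqrt{2\kappa\log n}+1\bigr)=n^{-\kappa-o(1)}.$$
Mark each endpoint independently with probability $\eta$. Draw marked coordinates from $\nu$, and unmarked ones from their residual laws.

Let $Y$ count those of the $y$ pairs that have both ends marked. Each pair meets at most $2n$ others, and $n\eta\ge1$. Hence
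$$\mathrm P(Y>0)\ge\frac{(\mathrm EY)^2}{\mathrm EY^2}\ge\frac{y\eta^2}{1+2n\eta+y\eta^2}\ge\frac14\min\left(1,\frac{y\eta}n\right).$$
Given marks with $Y>0$, Lemma 1 gives $\Delta\ge1$ with probability at least $1/4$. Since $y\eta/n\ge\ell n^{\alpha-2}$, this proves (13).

**Step 3: Sets of size $k\le(1-\varepsilon)N$.** If such a set is deficient, then $\dim L\ge\varepsilon N$ throughout its exposure, and at least $k/2$ drops are at most one. By (12), the probability that any such set is deficient is at most
$$\sum_{k\ge1}(2Ne^{-cn/2})^k=o(1).$$

**Step 4: Larger sets.** Let $|T|=k>(1-\varepsilon)N$, and put $s=N-k+1$. The assumption on $p$ gives $s\ge n^\gamma$. There are at most $\binom N{s-1}$ such sets, and deficiency means $\dim L_T\ge s$.

Choose disjoint $T_1,T_2\subset T$ of sizes $\lceil N/4\rceil$ and $\lceil N/2\rceil$, with every feature in $T_2$ regular. Expose $T_1$ first. If $\dim L_{T_1}\ge\varepsilon N$, at least $N/8$ drops were at most seven. By (12), this has probability at most $2^Ne^{-cnN/8}$, which is $o(1)$ even after summing over all $T$.

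Now suppose that $\dim L_{T_1}<\varepsilon N$, and expose $T_2$. Define
$$h(\ell)=\sum_{i=s}^{\ell}q_i^{-1},\qquad\Psi(\ell)=e^{q_sh(\ell)}\,\mathbb 1\{\ell\ge s\}.$$
At dimension $\ell\ge s$, a positive drop multiplies $\Psi$ by at most $e^{-q_s/q_\ell}$. By (13) and $q_s\le q_\ell$, each step multiplies the expectation of $\Psi$ by at most
$$1-q_\ell(1-e^{-q_s/q_\ell})\le1-q_s/2.$$
For $\ell\le\varepsilon N$, we have
$$h(\ell)\le16\varepsilon N+16n^{2-\alpha}(1+\log N)\le N/8.$$
So the dimension remains at least $s$ with probability at most $e^{q_sN/8-q_sN/4}=e^{-q_sN/8}$.

Finally, sum over the sets, splitting at $s=n^{2-\alpha}$:
$$\sum_{1\le s<\varepsilon N+1}\binom N{s-1}e^{-q_sN/8}\le\sum_{s\ge1}\bigl(Ne^{-n^\alpha/300}\bigr)^s+(e/\varepsilon)^{\varepsilon N}e^{-N/128}=o(1).$$
The last term vanishes because $\varepsilon\log(e/\varepsilon)<1/128$. All constants depend only on $\lambda$ and $\gamma$, so Proposition 1 gives (i).

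**Step 5: Equal correlations.** We may assume $p\le N$. Here $M_{vj}=\sqrt\theta Z_v$, with independent standard normal $Z_v$. Since $\gamma<2-2/\theta$, we can choose $\kappa$ with $1/\theta<\kappa<1-\gamma/2$. Put $m=\lceil2n^{\gamma/2}\rceil$.

The number of samples with $Z_v>\sqrt{2\kappa\log n}$ is binomial with mean $n^{1-\kappa-o(1)}$, which is much larger than $m$. The lower tail is symmetric. With probability $1-o(1)$, we can therefore choose sets $A_+$ and $A_-$ of $m$ samples each from the two tails.

Condition on the $Z_v$. A feature fails to put $A_-$ entirely below $A_+$ with probability at most $m^2n^{-2\theta\kappa}$. Since $\theta\kappa>1$, the expected number of failing features is $o(m^2)$. With probability $1-o(1)$, at most $m^2/4$ features fail. All others satisfy $L(A_+,A_-)$, so
$$\operatorname{rank}\mathbf F_n\le N-(m-1)^2+m^2/4<N-n^\gamma\le p.$$
This proves (ii). ∎
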